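# Model Size of Mutual Information Screening for Log-Concave Predictors

Claude

*Autonomous unpublished manuscript*

Mutual information screening ranks $p$ predictors by their marginal dependence on a response and keeps the first $d$. When the predictors are dependent, inactive predictors inherit information from active ones, and it is unclear how large $d$ must be. We answer this question, up to logarithmic factors, for jointly log-concave predictors whose one-dimensional marginals have subexponential scores. No regression model is assumed. The response need only satisfy a tail condition on its likelihood ratio, which holds for any fixed number of classes and for common noisy continuous responses. For each such design, the largest possible number of predictors with mutual information at least $w$ is determined by the correlation matrix. It agrees with the corresponding number for squared Pearson correlation with a linear index, up to a factor of two in the count and a factor of order $\log^4(e/w)$ in the threshold. In particular, it is $O(\lambda w^{-1}\log^4(e/w))$ for every $p$, where $\lambda$ is the largest eigenvalue of the correlation matrix. The main tool is a new dimension-free variance inequality for sums of bounded measurable functions of the coordinates. Examples show that the order $\lambda/w$ is attained, that it can rise to $\lambda/w^2$ without the marginal condition, and that no such bound holds without log-concavity.

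## 1. Introduction

Feature screening is a standard first step when the number of predictors $p$ far exceeds the sample size $n$. A screening method must retain the active predictors, and it must do so with a small selected model. Fan and Lv [1] established both properties for correlation ranking in linear models. Fan and Song [2] treated generalized linear models. In both papers, the model size is controlled by the largest eigenvalue $\lambda$ of the covariance matrix of the standardized predictors. The reason is easy to see for Pearson correlation: the squared correlations of the predictors with any response sum to at most $\lambda$, so at most $\lambda/w$ of them can reach $w$. Fan et al. [3] obtained an analogous bound for additive models, in terms of the largest eigenvalue of the Gram matrix of all the spline basis functions.

Model-free methods replace correlation by a general measure of dependence; see Li et al. [4] and Cui et al. [5]. Zhou et al. [6] proposed MI-SIS, which keeps the $d$ predictors with the largest estimated mutual information. Their argument for sure screening applies to the set of predictors above a threshold, and it does not show that this set fits within the first $d$ positions. They closed with two questions: how to choose $d$, and how to handle dependence among the predictors. The questions are linked, because dependence is what allows inactive predictors to outrank active ones.

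For Gaussian predictors, the answer follows from known inequalities. Extending a theorem of Lancaster [7], Guo and Zhang [8] showed that transforming the coordinates of a pairwise Gaussian vector cannot increase the largest eigenvalue of its correlation matrix. For jointly Gaussian predictors, the Hölder inequality of Chen et al. [9] and the duality of Carlen and Cordero-Erausquin [10] give $\sum_k \mathrm{MI}(X_k;Y)\le\lambda\,\mathrm{MI}(X;Y)$.

Less is known for log-concave predictors. The Kannan–Lovász–Simonovits (KLS) conjecture has recently been proved [11, 12]. It bounds the variance of $\sum_k f_k(X_k)$ by $C\lambda\sum_k Ef_k'(X_k)^2$. This does not control mutual information, because the relevant functions $f_k$ are built from likelihood ratios and may be arbitrarily rough. Arnese and Lacker [13] proved approximate independence of typical low-dimensional marginals. Bednorz et al. [14] obtained concentration for particular bounded smooth functions of the magnitudes of an unconditional log-concave vector. To our knowledge, no bound of the Fan–Lv order $\lambda/w$ is available for mutual information in this setting.

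In this paper, we prove such a bound, up to logarithms, under a regularity condition on the one-dimensional marginals alone. We also prove a stronger statement that applies to each design separately. For any admissible response, a single linear combination of the predictors is correlated, at nearly the same strength, with at least half of the predictors that carry information about that response. Table 1 compares the available bounds.

Table 1: Bounds on the number of predictors with marginal utility at least $w$, with constants omitted. Conditions (C1)–(C3) are given in Section 2.2.

| Utility | Predictors | Response | Bound |
|---|---|---|---|
| Squared correlation (classical) | finite variance | finite variance | $\lambda/w$ |
| Mutual information [9, 10] | Gaussian | bounded $\mathrm{MI}(X;Y)$ | $\lambda/w$ |
| Mutual information (Theorem 1) | (C1), (C2) | (C3) | $\lambda w^{-1}\log^4(e/w)$ |

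The proof starts from the $H^{-1}$ variance inequality of Klartag [15] and Barthe and Klartag [16]. The new step is to estimate the $H^{-1}$ norm of $f'(X_k)$ through the second moment of $f$ and the marginal density of $X_k$. For this we construct a vector field that permits a one-sided integration by parts. The construction uses optimal partial transport, as in Caffarelli and McCann [17], and McCann's interpolation [18]. Its use of concavity along transport rays is in the spirit of needle decompositions [19].

Section 2 states the conditions and the theorems. Section 3 gives three examples, and Section 4 discusses the limitations. The proofs are in Appendix A.

## 2. The Cutoff for Mutual Information Screening

*2.1. Mutual Information and Correlation Counts.* Let $X=(X_1,\dots,X_p)$ have coordinates with mean zero and variance one. Let $\Sigma$ be its correlation matrix and $\lambda\ge1$ the largest eigenvalue of $\Sigma$. Let $g$ be the density of the law of $(X,Y)$ with respect to the product of the laws of $X$ and $Y$, and let $g_k$ be the corresponding density for $(X_k,Y)$. The marginal utility and the associated count are

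$$w_k=\mathrm{MI}(X_k;Y)=E\log g_k(X_k,Y),\qquad N_Y(w)=\#\{k: w_k\ge w\}. \tag{1}$$

A predictor with utility at least $w$ occupies one of the first $N_Y(w)$ positions in the population ranking. We compare $N_Y$ with its linear counterpart

$$N_\Sigma(t)=\max_{\beta:\ \beta^T\Sigma\beta=1}\#\{k:\ \mathrm{corr}^2(X_k,\beta^TX)\ge t\}. \tag{2}$$

This quantity depends on $\Sigma$ only. For $\sigma\in[0,\infty)^p$, let $\lambda(\sigma)$ be the largest eigenvalue of the matrix $(\sigma_j\Sigma_{jk}\sigma_k)$. When $\beta^T\Sigma\beta=1$, the vector of correlations in (2) is $\Sigma\beta$. Hence

$$\lambda(\sigma)=\max_{\beta^T\Sigma\beta=1}\sum_{k=1}^p\sigma_k^2\,\mathrm{corr}^2(X_k,\beta^TX), \tag{3}$$

and in particular $N_\Sigma(t)\le\lambda/t$. Throughout, $C$ denotes a positive universal constant whose value may change.

*2.2. Model Size and Sure Screening.* We use the following conditions.

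(C1) The law of $X$ is log-concave. The matrix $\Sigma$ may be singular.

(C2) The density $m_k$ of each $X_k$ is absolutely continuous on $\mathbb R$, and there is $A\ge1$ such that

$$\max_{1\le k\le p}E\exp\left\{\frac{|m_k'(X_k)|}{A\,m_k(X_k)}\right\}\le2. \tag{4}$$

(C3) The density $g$ exists, and there is $Q\ge1$ such that

$$E\min\{g(X,Y),t\}\le Q\log(et)\quad\text{for all }t\ge1. \tag{5}$$

Condition (C2) holds for normal, logistic, Laplace and Gumbel marginals. It imposes no smoothness on the joint density.

Condition (C3) imposes no model and no smoothness on the conditional law of $Y$. If $Y$ has $R$ categories, then $g(x,y)\le1/P(Y=y)$, so (C3) holds with $Q=R$. If $Y$ is real, its conditional density given $X$ is bounded by $M_0$, and $Ee^{|Y|/s}\le2$, then splitting at $|Y|=s\log t$ shows that (C3) holds with $Q=2+2M_0s$.

**Theorem 1** (Model Size). *Let $0<w\le1$.*

*(a) Under (C1)–(C3), put $L=CAQ\log^4(eQ/w)$. There is a vector $\beta$ such that at least half of the predictors with $w_k\ge w$ satisfy $\mathrm{corr}^2(X_k,\beta^TX)\ge w/L$. Consequently,*

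$$N_Y(w)\le2N_\Sigma(w/L)\le\frac{2L\lambda}{w}. \tag{6}$$

*Moreover,*

$$\sum_{k=1}^pw_k\le CAQ\,\lambda\log^4(eQp). \tag{7}$$

*(b) For every $X$ satisfying (C1), there is a response satisfying (C3) with $Q=2$ for which*

$$N_Y(w)\ge N_\Sigma(Cw). \tag{8}$$

*(c) Under (C1) and (C3) alone, (6) holds with $L=CQw^{-1}\log^4(eQ/w)$.*

Parts (a) and (b) describe the worst response for each fixed design. Under (C1) and (C2), for any $Q\ge2$,

$$N_\Sigma(Cw)\ \le\ \sup_{Y\text{ satisfying (C3)}}N_Y(w)\ \le\ 2N_\Sigma(w/L). \tag{9}$$

We next apply the theorem to the screening procedure. Suppose that we observe $X_k^*=h_k(X_k)$, where the $h_k$ are arbitrary measurable maps. This covers the original predictors, monotone transformations of them, and categorical predictors obtained by thresholding. Let $w_k^*=\mathrm{MI}(X_k^*;Y)$, and let $\widehat w_k$ be an estimator of $w_k^*$ from $n$ independent observations. Let $D$ be the active set and $\widehat D^*$ the indices of the $\min(d,p)$ largest estimates.

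**Corollary 1** (Sure Screening Property). *Assume (C1)–(C3) and $\min_{k\in D}w_k^*\ge2w$, where $w=cn^{-\tau}\le1$. Let $L$ be as in Theorem 1(a), and let $d\ge2N_\Sigma(w/L)$, for example $d\ge2L\lambda/w$. Then*

$$P(D\subseteq\widehat D^*)\ge1-P\Big(\max_k|\widehat w_k-w_k^*|>w/2\Big). \tag{10}$$

*Suppose further that each $X_k^*$ has at most $K\ge2$ categories, $Y$ has $R\ge2$ categories, $\widehat w_k$ is the plug-in estimator, and $KR\le nw/4$. Then*

$$P(D\subseteq\widehat D^*)\ge1-2p\exp\left\{-\frac{c^2n^{1-2\tau}}{288\log^2n}\right\}. \tag{11}$$

For fixed $A$, $Q$, $c$ and $\tau$, a cutoff of order $\lambda n^\tau\log^4n$ is therefore large enough for (10), whatever the value of $p$. If $\lambda=O(n^\vartheta)$, the customary choice $d=[n/\log n]$ is large enough for all large $n$ when $\tau+\vartheta<1$. Example 1 shows that it can be too small when $\tau+\vartheta>1$.

*2.3. Variance Inequalities for Additive Statistics.* A log-concave density $m_k$ has bounded variation. Let $|dm_k|$ be the total variation measure of its derivative on $\mathbb R$, including any jumps at the ends of its support. For $0<\eta\le1$, define

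$$B_k(\eta)=\frac1\eta\sup\left\{\int h\,|dm_k|:\ h\text{ continuous},\ 0\le h\le1,\ Eh(X_k)\le\eta\right\}. \tag{12}$$

This is the mean absolute score over the worst $\eta$-fraction of the population. Rescaling $h$ shows that $B_k$ is nonincreasing. We also have

$$B_k(\eta)\le2/\eta\quad\text{under (C1)},\qquad B_k(\eta)\le2A\log(e/\eta)\quad\text{under (C2)}. \tag{13}$$

The first bound holds because $m_k$ is unimodal and $m_k\le1$. The second follows by applying the inequality $ht\le h\log(1/\eta)+\eta e^t$ to $t=|m_k'|/(Am_k)$.

**Theorem 2** (Variance Inequality). *Assume (C1). Let $f_k$ be measurable functions with $|f_k|\le1$ and $Ef_k(X_k)^2\le\eta_k$, where $0<\eta_k\le1$. Put $\ell_k=\log(e/\eta_k)$. For all $a\in\mathbb R^p$ and $\sigma\in[0,\infty)^p$,*

$$\mathrm{Var}\left(\sum_{k=1}^p\sigma_ka_kf_k(X_k)\right)\le C\lambda(\sigma)\sum_{k=1}^pa_k^2\,\eta_k\,\ell_k\{\ell_k+B_k(\eta_k)\}. \tag{14}$$

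*In particular, if (C2) also holds,*

$$\mathrm{Var}\left(\sum_{k=1}^pa_kf_k(X_k)\right)\le CA\lambda\sum_{k=1}^pa_k^2\,\eta_k\log^2(e/\eta_k). \tag{15}$$

For Gaussian vectors, the left side of (15) is at most $\lambda\sum_ka_k^2\eta_k$ [8]. Inequality (15) extends this bound, up to the factor $CA$ and the logarithm, to all log-concave vectors satisfying (C2). Its nearly linear dependence on $\eta_k$ is what produces the order $\lambda/w$ in Theorem 1.

Under stronger convexity, the logarithm disappears and the constant is exact.

**Theorem 3** (Strongly Log-Concave Predictors). *Suppose that $X$ has density $e^{-V}$ with $V(z)-|z|^2/(2\Lambda_0)$ convex. Suppose also that each marginal density is positive on $\mathbb R$ and that $\log m_k(x)+A_0x^2/2$ is convex. Then, for all square-integrable $f_k$,*

$$\mathrm{Var}\left(\sum_{k=1}^pf_k(X_k)\right)\le A_0\Lambda_0\sum_{k=1}^p\mathrm{Var}f_k(X_k). \tag{16}$$

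*Moreover, $\sum_kw_k\le A_0\Lambda_0\{Eg(X,Y)-1\}$ for every response for which $g$ exists.*

For a nonsingular Gaussian vector, we may take $A_0=1$ and $\Lambda_0=\lambda$. Equality then holds in (16) for suitable linear functions.

## 3. Examples

The following examples are computed at the population level, so their conclusions apply even when the utilities are known exactly.

The first two share one construction. Fix $\lambda_0\ge3$ and $0<w\le10^{-3}$. Let $U_1,\dots,U_p$ be independent copies of a symmetric variable with variance one. Define

$$X_1=U_1,\qquad X_2=U_2,\qquad X_k=\sqrt{1-\epsilon^2}\,U_k+\epsilon U_1\quad(3\le k\le p), \tag{17}$$

where $p=[(\lambda_0-2)/\epsilon^2]$. The matrix $\Sigma$ is the sum of a diagonal matrix with entries at most one and a rank-one matrix of norm $1+(p-2)\epsilon^2$. Thus $\lambda\le\lambda_0$. Let $Y\in\{-1,1\}$ satisfy

$$E(Y\mid X)=\tfrac12\,\mathrm{sgn}(X_1)+\sqrt{2w}\,\mathrm{sgn}(X_2). \tag{18}$$

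Then $D=\{1,2\}$, and (C3) holds with $Q=2$. Since $Y$ is balanced, Pinsker's inequality and the chi-square bound give

$$\tfrac12E\{E(Y\mid X_k)^2\}\le w_k\le E\{E(Y\mid X_k)^2\}. \tag{19}$$

In particular, $w_1\ge1/8$ and $w\le w_2\le2w$.

*Example 1* (the order $\lambda/w$ is necessary). Let the $U_k$ be normal and let $\epsilon^2=30w$. Conditions (C1) and (C2) hold. For $k\ge3$,

$$w_k\ge\tfrac12\{E(YX_k)\}^2=\frac{\epsilon^2}{4\pi}>2w.$$

The active predictor $X_2$ is ranked last. Retaining it requires $d\ge[(\lambda_0-2)/(30w)]$.

*Example 2* (a marginal condition is necessary). Let the $U_k$ be uniform on $[-\sqrt3,\sqrt3]$ and let $\epsilon=70w$. Condition (C1) holds. For $k\ge3$, the event $|X_k|>\sqrt{3(1-\epsilon^2)}$ has probability at least $\epsilon/4$. On this event, $X_k$ determines the sign of $X_1$, so $|E(Y\mid X_k)|=1/2$. By (19), $w_k\ge\epsilon/32>2w$.

Retaining $X_2$ now requires $d\ge[(\lambda_0-2)/(70w)^2]$. Hence Theorem 1(a) fails without (C2), and the power of $w$ in Theorem 1(c) is the right one.

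*Example 3* (a joint condition is necessary). Let $X_1$ be standard normal, and let $q$ be the median of $|X_1|$. Given $X_1$, let $X_2,\dots,X_p$ be independent standard normal variables conditioned on $|X_k|>q$ if $X_1>0$, and on $|X_k|\le q$ otherwise. Every marginal is standard normal, and $\Sigma$ is the identity. For $Y=\mathrm{sgn}(X_1)$, conditions (C2) and (C3) hold, but $w_k=\log2$ for all $k$. Without (C1), the count can therefore equal $p$ while $\lambda=1$.

## 4. Discussion

Under (C1)–(C3), mutual information screening can use essentially the cutoff that correlation screening needs for its worst linear response. The two counts are comparable for each design, in the sense of (9). Example 2 shows that sharp edges in the marginal densities can break this comparison, even in a linear factor model.

Several questions remain open. We do not know whether the logarithms in (6) and (15) are needed, and we make no claim that the dependence on $Q$ is optimal. We also do not know whether finite Fisher information of the marginals can replace (C2). The cutoff involves the population correlation matrix, and we have not studied its estimation. Finally, our results concern inactive predictors that outrank active ones. They do not recover active predictors that are marginally independent of the response.

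Theorems 1 and 2 use the recent KLS theorem only through fact (F1) below. With Klartag's earlier bound [21] in its place, the same proofs give the upper bounds with $C$ replaced by $C\log(2p)$.

## Appendix

## A. Proof of Theoretical Results

We write $T_\#\alpha$ for the image of a measure $\alpha$ under a map $T$, and $W_2$ for the quadratic Wasserstein distance. We say that $\mu$ has Poincaré bound $\Lambda$ if $\mathrm{Var}_\mu u\le\Lambda E_\mu|\nabla u|^2$ for all locally Lipschitz $u$. Besides Brenier's theorem and Kantorovich duality, we use the following known facts.

(F1) A log-concave probability measure with nonsingular covariance has Poincaré bound $C\|\mathrm{Cov}(\mu)\|_{\rm op}$. This is [11, Theorem 1.1], after a linear change of variables.

(F2) If $\mu$ has Poincaré bound $\Lambda$ and $\mu(S)\ge1/2$, then $\mu\{\mathrm{dist}(\cdot,S)\ge r\}\le e^{-r/(3\sqrt\Lambda)}$ for $r>0$ [22, Section 3.1].

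(F3) Let $\mu$ be log-concave. Let $F$ be locally Lipschitz, with $F,\partial_kF\in L^2(\mu)$ and $E_\mu\partial_kF=0$ for all $k$. Then $\mathrm{Var}_\mu F\le\sum_k\|\partial_kF\|_{-1}^2$ [16, Proposition 10]. Here $\|h\|_{-1}$ is the supremum of $E_\mu(hu)$ over locally Lipschitz $u\in L^2(\mu)$ with $E_\mu|\nabla u|^2\le1$.

(F4) A log-concave variable with mean zero and variance one has density at most one. It has probability at least $1/e$ on each side of zero, and its tails are at most $Ce^{-t/C}$ [23, Section 5].

Theorems 2 and 3 are immediate when $p=1$, so the lemmas assume $p\ge2$. Write $z=(x,\xi)\in\mathbb R\times\mathbb R^{p-1}$. For a density $\rho$ on $\mathbb R^p$, let $\rho_x$ be the measure $\rho(x,\xi)\,d\xi$. Its total mass is the marginal density $m(x)$.

**Lemma A.1** (interpolation between sections). *Suppose that $\rho(z)e^{\gamma|z|^2/2}$ is log-concave, where $\gamma\ge0$. Let $T$ be the gradient of a convex function, and suppose that it maps the finite measure $q_0\rho_x$ to $q_1\rho_{x'}$. For $0<t<1$, put $T^{(t)}=(1-t)\mathrm{id}+tT$. Then $T^{(t)}$ maps $q_0\rho_x$ to a measure $q_t\rho_{(1-t)x+tx'}$, and, $q_0\rho_x$-almost everywhere,*

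$$q_t(T^{(t)}\xi)\le q_0(\xi)^{1-t}q_1(T\xi)^t\exp\left[-\frac\gamma2t(1-t)\{(x-x')^2+|T\xi-\xi|^2\}\right]. \tag{A.1}$$

*Proof.* By McCann [18, Proposition 1.3 and Theorem 4.4], the interpolated measures have Lebesgue densities $a_t$ satisfying

$$a_0(\xi)=a_t(T^{(t)}\xi)\det\{(1-t)I+t\nabla T(\xi)\}$$

almost everywhere for the source measure, for each $0<t\le1$. Since $\nabla T$ is positive semidefinite, the determinant is at least $(\det\nabla T)^t$. Hence $a_t(T^{(t)}\xi)\le a_0(\xi)^{1-t}a_1(T\xi)^t$. Dividing by $\rho$ and using the hypothesis gives (A.1). □

Call a probability measure *regular* if its density is smooth, positive and log-concave on a closed Euclidean ball $\Omega$ and vanishes outside $\Omega$. In the next three lemmas, $\mu=\rho\,dz$ is regular, it has Poincaré bound $\Lambda$, and the coordinate $x$ has mean zero and variance one. Thus $\Lambda\ge1$. Expectations are taken under $\mu$.

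By (F4) and Chebyshev's inequality, each of the intervals $[1/4,4]$ and $[-4,-1/4]$ has marginal probability at least $1/e-1/4-1/16$. Each therefore contains a point where $m\ge1/100$. By log-concavity,

$$1/100\le m(x)\le1\qquad\text{for }|x|\le1/4. \tag{A.2}$$

**Lemma A.2.** *If $\nu$ is a probability measure with $\nu\le K\mu$, then $W_2(\nu,\mu)\le C\sqrt{K\Lambda}$.*

*Proof.* Bounds of this kind are standard, and we give a short argument. Let $T=\nabla\varphi$ be the Brenier map from $\mu$ to $\nu$. Put $u=\varphi-|z|^2/2$, normalized to have median zero, and put $W=W_2(\nu,\mu)$. Then $E|\nabla u|^2=W^2$, so $|Eu|\le(\mathrm{Var}\,u)^{1/2}\le\sqrt\Lambda\,W$.

Convexity of $\varphi$ gives

$$u(z)+\tfrac12|z-Tz|^2\le u(z')+\tfrac12|z'-Tz|^2\quad\text{for all }z'.$$

Take the infimum over $z'\in S=\{u\le0\}$ and integrate. By (F2),

$$W^2\le K\,E\,\mathrm{dist}(\cdot,S)^2+2\sqrt\Lambda\,W\le18K\Lambda+2\sqrt\Lambda\,W.$$

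The claim follows because $K\ge1$. □

**Lemma A.3** (one-sided integration by parts). *There are a bounded Borel vector field $b$ on $\Omega$, with first coordinate equal to one, and a smooth function $\zeta\ge1$ such that*

$$|b|\le C\sqrt\Lambda\,\zeta,\qquad|b\cdot\nabla\zeta|\le C\zeta,\qquad Ee^{2\zeta}\le C. \tag{A.3}$$

*Moreover, every nonnegative $H\in C^1(\mathbb R^p)$ that vanishes on $\{x\ge1/8\}$ satisfies*

$$E(b\cdot\nabla H)\le C\,EH. \tag{A.4}$$

*Proof.* Put $x_0=1/8$ and $x_1=1/4$. Let $\Omega_0,\Omega_1\subset\mathbb R^{p-1}$ be the sections of $\Omega$ at these two points.

*Step 1: partial transport between two sections.* By (A.2), $\rho_{x_0}$ has mass at most one and $200\rho_{x_1}$ has mass at least two. Following [17], adjoin to $\Omega_0$ an isolated point $*$ that carries the difference of these masses. Transport the resulting measure to $200\rho_{x_1}$ with costs

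$$c(\xi,\xi')=4|\xi-\xi'|^2,\qquad c(*,\xi')=0.$$

Kantorovich duality gives an optimal plan and continuous functions $\phi,\pi$ with $\phi(\xi)-\pi(\xi')\le c(\xi,\xi')$, with equality on the support of the plan. Normalize them so that $\phi(*)=0$. Then $\pi\ge0$, and the mass at $*$ is sent into the compact set $U=\{\pi=0\}$. This mass is at least half of the total, so

$$\rho_{x_1}(U)\ge m(x_1)/2\ge1/200. \tag{A.5}$$

For every $x\le x_0$, define

$$T_x\xi=\mathop{\rm argmin}_{\xi'\in\Omega_1}\left\{\pi(\xi')+\frac{|\xi-\xi'|^2}{2(x_1-x)}\right\}. \tag{A.6}$$

The minimizer is unique for almost every $\xi$. It is the gradient of the convex function

$$\xi\mapsto\max_{\xi'\in\Omega_1}\{\xi\cdot\xi'-|\xi'|^2/2-(x_1-x)\pi(\xi')\}.$$

Where it is not unique, take the lexicographically first minimizer. By duality, $T_{x_0}$ describes the optimal plan on $\Omega_0$. Using this, and comparing with points of $U$ in (A.6), we obtain

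$$(T_{x_0})_\#\rho_{x_0}\le200\rho_{x_1},\qquad|T_x\xi-\xi|\le\mathrm{dist}(\xi,U). \tag{A.7}$$

*Step 2: the same potential serves all earlier sections.* Fix $x<x_0$. Put $t=(x_0-x)/(x_1-x)$ and $G=(1-t)\mathrm{id}+tT_x$. For every $\xi'$,

$$|\xi-\xi'|^2\le\frac{|\xi-G\xi|^2}{t}+\frac{|G\xi-\xi'|^2}{1-t},$$

with equality exactly when $\xi'=T_x\xi$. Since $(1-t)(x_1-x)=x_1-x_0$, it follows that $T_x\xi$ is the unique minimizer in (A.6) at the point $(x_0,G\xi)$. That is, $T_x=T_{x_0}\circ G$.

Monotonicity of $T_x$ gives $|G\xi-G\xi'|\ge(1-t)|\xi-\xi'|$, so $G_\#\rho_x$ is absolutely continuous. It is supported in $\Omega_0$, where $\rho(x_0,\cdot)$ is positive. By (A.7), we can therefore write $(T_x)_\#\rho_x=q\rho_{x_1}$ with $q$ finite almost everywhere.

Lemma A.1 gives $G_\#\rho_x\le(q\circ T_{x_0})^t\rho_{x_0}$. Applying $T_{x_0}$ to both sides and using (A.7) yields $q\le200q^t$. Since $1/(1-t)=8(x_1-x)$, we conclude that

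$$(T_x)_\#\rho_x\le e^{\kappa(x_1-x)}\rho_{x_1},\qquad\kappa=8\log200. \tag{A.8}$$

*Step 3: the vector field.* Define

$$b(x,\xi)=\left(1,\frac{T_x\xi-\xi}{x_1-x}\right)\quad\text{for }x<x_0,$$

and $b=(1,0)$ elsewhere. Let $0<\epsilon<1/8$ and $x<x_0$. By (A.8) and Lemma A.1 with $t=\epsilon/(x_1-x)$, the map $z\mapsto z+\epsilon b(z)$ sends $\rho_x$ to a measure bounded by $e^{\kappa\epsilon}\rho_{x+\epsilon}$. Integrating over $x$ gives

$$\int_{x<x_0}H(z+\epsilon b(z))\,d\mu(z)\le e^{\kappa\epsilon}EH.$$

The two sides agree at $\epsilon=0$. Differentiating there proves (A.4).

*Step 4: the size of the field.* Let $Z_0$ have the normalized law $\rho_{x_0}$ on the hyperplane $\{x=x_0\}$. Let $Z_1$ have the normalized law $1_U\rho_{x_1}$ on $\{x=x_1\}$. Couple them optimally, let $W$ be the $W_2$ distance between their laws, and put $Z_t=(1-t)Z_0+tZ_1$.

By (A.2), (A.5) and Lemma A.1, the law of $Z_t$ on its hyperplane is at most $200\rho_{x_0+t/8}$. Let $s$ be independent of the pair and uniform on $[0,1/4]$. The laws of $Z_s$ and $Z_{1-s}$ are then at most $6400\mu$. By Lemma A.2, both are within $C\sqrt\Lambda$ of $\mu$ in $W_2$. They are also within $W/4$ of the laws of $Z_0$ and $Z_1$, respectively.

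The triangle inequality gives $W\le W/2+C\sqrt\Lambda$, so $W\le C\sqrt\Lambda$. Hence the law of $Z_1$ is within $C\sqrt\Lambda$ of $\mu$. Since $Z_1\in\{x_1\}\times U$,

$$E\,\mathrm{dist}(\xi,U)^2\le C\Lambda. \tag{A.9}$$

By mollification, choose a smooth 1-Lipschitz function $\omega(\xi)$ with $\mathrm{dist}(\xi,U)\le\omega(\xi)\le\mathrm{dist}(\xi,U)+1$. Set $\zeta=1+\omega/(12\sqrt\Lambda)$. By (A.7), $|b|\le1+8\omega$, which gives the first two bounds in (A.3). By (A.9), the median of $\omega$ is at most $C\sqrt\Lambda$. The third bound now follows from (F2). □

Fix a smooth function $\theta_+:\mathbb R\to[0,1]$ that vanishes on $[1/8,\infty)$ and satisfies $\theta_+(x)+\theta_+(-x)=1$. Put $\theta_-(x)=\theta_+(-x)$, and define

$$\|u\|_*^2=Eu^2+\Lambda E|\nabla u|^2,\qquad\Gamma(f)=|E(\theta_+f^2)'(x)|+|E(\theta_-f^2)'(x)|.$$

**Lemma A.4** (a function of one coordinate). *Let $f\in C_c^1(\mathbb R)$ satisfy $|f|\le1$ and $Ef(x)^2\le\eta$, where $0<\eta\le1$. Put $\ell=\log(e/\eta)$. Then, for every locally Lipschitz $u$ on $\mathbb R^p$,*

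$$|E\{f'(x)u\}|\le C\{\eta\ell^2+\ell\,\Gamma(f)\}^{1/2}\|u\|_*. \tag{A.10}$$

*Proof.* By mollification, we may assume that $u$ is smooth. Write $\theta=\theta_+$ and $\partial_b=b\cdot\nabla$. For $0\le h\le1$ we have $h(\zeta-\ell)\le e^{\zeta-\ell}$, and hence

$$h\zeta\le\ell h+\eta e^\zeta. \tag{A.11}$$

For $a>0$, consider

$$H=\theta\left\{2fu+\frac{u^2}{a\zeta}+a\ell f^2+a\eta e^\zeta\right\}.$$

By (A.11) with $h=f^2$, the expression in braces is at least $2fu+u^2/(a\zeta)+a\zeta f^2\ge0$. Thus (A.4) applies to $H$. Since the first coordinate of $b$ is one, it gives

$$\begin{aligned}2E(\theta f'u)\le{}&C\,EH-2E(\theta'fu)-2E(\theta f\,\partial_bu)-a^{-1}E\,\partial_b(\theta u^2/\zeta)\\&-a\ell\,E(\theta f^2)'-a\eta\,E\,\partial_b(\theta e^\zeta).\end{aligned} \tag{A.12}$$

By (A.11) with $h=|f|$ and (A.3), we have $E(f^2\zeta^2)\le C\eta\ell^2$. Using this and (A.3) again,

$$\begin{aligned}
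EH+|E(\theta'fu)|&\le C\{\sqrt\eta\,\|u\|_*+a^{-1}\|u\|_*^2+a\ell\eta\},\\
E|f\,\partial_bu|&\le C\sqrt\Lambda\,E(|f|\zeta|\nabla u|)\le C\ell\sqrt\eta\,\|u\|_*,\\
E|\partial_b(\theta u^2/\zeta)|&\le CE(u^2+\sqrt\Lambda\,|u||\nabla u|)\le C\|u\|_*^2,\\
E|\partial_b(\theta e^\zeta)|&\le CE(\zeta e^\zeta)\le C.
\end{aligned}$$

Also $|E(\theta f^2)'|\le\Gamma(f)$. Substituting these bounds in (A.12), we get

$$E(\theta f'u)\le C\left[\ell\sqrt\eta\,\|u\|_*+a^{-1}\|u\|_*^2+a\ell\{\eta+\Gamma(f)\}\right].$$

Optimize over $a$, and apply the result to both $u$ and $-u$. This bounds $|E(\theta_+f'u)|$ by the right side of (A.10). Applying the same argument after the reflection $x\mapsto-x$ bounds $|E(\theta_-f'u)|$. Since $\theta_++\theta_-=1$, the lemma follows. □

*Proof of Theorem 2.* By continuity, we may assume that every $\sigma_k$ is positive. By approximation in $L^2(m_k)$, preserving the two constraints on $f_k$, we may assume that $f_k\in C_c^1(\mathbb R)$.

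First let $Z$ have a regular law with Poincaré bound $\Lambda$. Let $s_k$ be the standard deviation of $Z_k$, and let $\widetilde Z_k=(Z_k-EZ_k)/s_k$. Define

$$\bar\eta_k=\max\{\eta_k,Ef_k(\widetilde Z_k)^2\},\qquad\Theta_k^2=\bar\eta_k\log^2(e/\bar\eta_k)+\Gamma_k\log(e/\bar\eta_k),$$

where $\Gamma_k$ is $\Gamma(f_k)$ computed under the law of $\widetilde Z_k$.

Apply Lemma A.4 to the $k$th coordinate of $(Z-EZ)/s_k$. This vector is regular and has Poincaré bound $\Lambda/s_k^2$. The norm $\|\cdot\|_*$ is unchanged by the dilation, so

$$|E\{f_k'(\widetilde Z_k)u(Z)\}|\le C\Theta_k\{Eu(Z)^2+\Lambda E|\nabla u(Z)|^2\}^{1/2}. \tag{A.13}$$

Let $F=\sum_ks_ka_kf_k(\widetilde Z_k)$, regarded as a function of $Z$. Then $\partial_kF=a_kf_k'(\widetilde Z_k)$. Put $c_k=E\partial_kF$. Taking $u=1$ in (A.13) gives $|c_k|\le C|a_k|\Theta_k$. Applying (A.13) to $u-Eu$ and using the Poincaré inequality gives

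$$\|\partial_kF-c_k\|_{-1}\le C\sqrt\Lambda\,|a_k|\Theta_k.$$

Now apply (F3) to $F-\sum_kc_kZ_k$, and the Poincaré inequality to $\sum_kc_kZ_k$. Choosing $\Lambda$ as in (F1), we obtain

$$\mathrm{Var}\,F\le C\|\mathrm{Cov}(Z)\|_{\rm op}\sum_ka_k^2\Theta_k^2. \tag{A.14}$$

For general $X$, let $Z^{(j)}$ be $(\sigma_kX_k)_{k\le p}+G/j$ conditioned to lie in the ball of radius $j$, where $G$ is an independent standard normal vector. These laws are regular. They converge weakly, together with their first two moments, to the law of $(\sigma_kX_k)_{k\le p}$. Hence $s_k\to\sigma_k$, $\bar\eta_k\to\eta_k$, and the covariance norm tends to $\lambda(\sigma)$. The functions $(\theta_\pm f_k^2)'$ are bounded and continuous, so

$$\Gamma_k\to\sum_\pm\left|\int(\theta_\pm f_k^2)'\,m_k\,dx\right|\le\int f_k^2\,|dm_k|\le\eta_kB_k(\eta_k).$$

Passing to the limit in (A.14) proves (14). Inequality (15) follows from (13). □

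*Proof of Theorem 1.* Write $E_\otimes$ for expectation under the product of the laws of $X$ and $Y$. Write $E_X$ for expectation over the law of $X$ with $y$ fixed. Define

$$\eta_k(y)=\frac12E_X\frac{\{g_k(X_k,y)-1\}^2}{g_k(X_k,y)+1}\in[0,1].$$

Put $\ell=\log(eQ/w)$, $M=(32Q/w)^8$ and $\delta=w/(64\log M)$. Both $\log M$ and $\log(e/\delta)$ are at most $C\ell$.

*Step 1: from mutual information to $\eta_k$.* By (C3), $P\{g(X,Y)>t\}\le Q\log(et)/t$ for $t\ge1$. Integrating this bound and using Jensen's inequality gives

$$E_\otimes g_k^{3/2}\le E_\otimes g^{3/2}=E\,g(X,Y)^{1/2}\le1+3Q\le4Q. \tag{A.15}$$

Let $\psi(t)=t\log t-t+1$, so that $w_k=E_\otimes\psi(g_k)$. We have $\psi(t)\le(t-1)^2$ for $t\le3$, and $\psi(t)\le t\log M$ for $3\le t\le M$. For $t>M$ we have $\psi(t)\le4t^{5/4}$. These three bounds imply

$$\psi(t)\le4\log M\,\frac{(t-1)^2}{t+1}+4M^{-1/4}t^{3/2}\qquad(t\ge0).$$

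Therefore

$$w_k\le8\log M\;E\eta_k(Y)+w/2. \tag{A.16}$$

In particular, $w_k\ge w$ implies $E\eta_k(Y)\ge4\delta$.

*Step 2: application of Theorem 2.* Write $g=g^-+g^+$, where $g^-=g1\{g\le M\}$, and put $h(y)=E_Xg^+(X,y)$. By (C3), (A.15) and the choice of $M$,

$$E_\otimes(g^-)^2\le Q\log(eM)\le CQ\ell,\qquad Eh(Y)\le4QM^{-1/2}\le\delta. \tag{A.17}$$

Fix $y$ and define

$$f_k(x)=\frac12\,\frac{g_k(x,y)-1}{g_k(x,y)+1}.$$

Then $|f_k|\le1/2$, $E_Xf_k^2\le\eta_k(y)$ and $\mathrm{Cov}_X(f_k,g)=\eta_k(y)$. Also $|\mathrm{Cov}_X(f_k,g^+)|\le h(y)$. Thus $\mathrm{Cov}_X(f_k,g^-)\ge\eta_k(y)/2$ for every $k$ in

$$J_y=\{k:\eta_k(y)\ge\delta+2h(y)\}.$$

Put $\Xi=\ell\{\ell+\max_kB_k(\delta)\}$. Apply Theorem 2 with $a_k=\sigma_k$ on $J_y$ and $a_k=0$ elsewhere. Since $B_k$ is nonincreasing, the Cauchy–Schwarz inequality gives

$$\left\{\sum_{k\in J_y}\sigma_k^2\eta_k(y)\right\}^2\le4E_X(g^-)^2\;\mathrm{Var}_X\left(\sum_{k\in J_y}\sigma_k^2f_k\right)\le C\lambda(\sigma)\,\Xi\,E_X(g^-)^2\sum_{k\in J_y}\sigma_k^2\eta_k(y).$$

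Cancel one copy of the sum and average over $y$. Outside $J_y$ we have $\eta_k(y)<\delta+2h(y)$. By (A.17), for every $\sigma\in[0,\infty)^p$,

$$\sum_{k=1}^p\sigma_k^2\{E\eta_k(Y)-3\delta\}\le CQ\ell\,\Xi\,\lambda(\sigma). \tag{A.18}$$

Let $J=\{k:w_k\ge w\}$. By Step 1, every $\sigma$ supported on $J$ satisfies

$$w\sum_{k\in J}\sigma_k^2\le L_0\,\lambda(\sigma),\qquad L_0=CQ\ell^2\,\Xi. \tag{A.19}$$

By (13), $L_0\le CAQ\ell^4$ under (C2), and $L_0\le CQ\ell^4/w$ without (C2).

To obtain (7), take $w=1/p$ and $\sigma=(1,\dots,1)$. Sum (A.16) over $k$ and apply (A.18).

*Step 3: construction of the linear index.* We may assume that $J$ is nonempty. Apply the minimax theorem to the probability vectors $(\sigma_k^2)_{k\in J}$ and the compact convex hull of the squared correlation vectors in (3). By (A.19), there are finitely many $\beta_j$ with $\beta_j^T\Sigma\beta_j=1$, and weights $t_j\ge0$ summing to one, such that

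$$\sum_jt_j\,\mathrm{Cov}(X_k,\beta_j^TX)^2\ge w/L_0\qquad\text{for all }k\in J.$$

Let $\beta=\sum_j\sqrt{t_j}\,G_j\beta_j$, where the $G_j$ are independent standard normal variables. The variable $\beta^T\Sigma\beta$ has mean one, so it exceeds two with probability at most $1/2$.

For $k\in J$, the variable $(\Sigma\beta)_k$ is centered normal with variance at least $w/L_0$. Its square is less than $w/(64L_0)$ with probability at most $1/8$. By Markov's inequality, this happens for at least half of the indices in $J$ with probability at most $1/4$.

Some realization of $\beta$ avoids both events. For this $\beta$, at least half of the indices in $J$ satisfy $\mathrm{corr}^2(X_k,\beta^TX)\ge w/(128L_0)$. This proves (a) and (c).

*Step 4: the lower bound.* Fix $\beta$ with $\beta^T\Sigma\beta=1$. Let $S=\beta^TX$ and $Y=S+s\varepsilon$, where $\varepsilon$ is independent of $X$ with density $e^{-|t|}/2$. The triangle inequality and Jensen's inequality give $g(X,Y)\le e^{(|S|+1)/s}$. By (F4), $Eg(X,Y)\le2$ when $s$ is a large universal constant. Hence (C3) holds with $Q=2$.

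The fourth moments of $X_k$ and $Y$ are bounded by a universal constant, and $(t-1)^2/(t+1)\le2\psi(t)$. Therefore

$$\mathrm{corr}^2(X_k,S)=\left[E_\otimes\{X_kY(g_k-1)\}\right]^2\le E_\otimes\frac{(g_k-1)^2}{g_k+1}\;E_\otimes\{X_k^2Y^2(g_k+1)\}\le Cw_k.$$

Choosing $\beta$ to attain $N_\Sigma(Cw)$ proves (b). □

*Proof of Corollary 1.* By data processing, $w_k^*\le w_k$. By Theorem 1, at most $d$ indices have $w_k^*\ge w$. Suppose that all estimation errors are at most $w/2$. Every active index then has $\widehat w_k\ge3w/2$, and every index with $w_k^*<w$ has $\widehat w_k<3w/2$. This proves (10).

In the categorical case, $n\ge16$. Changing one observation changes each of the three plug-in entropies by at most $2\log n/n$ [24]. A plug-in entropy on $r$ cells has bias in $[-r/n,0]$ [25]. Hence $|E\widehat w_k-w_k^*|\le KR/n\le w/4$. McDiarmid's inequality gives

$$P(|\widehat w_k-E\widehat w_k|>w/4)\le2\exp\{-nw^2/(288\log^2n)\}.$$

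A union bound proves (11). □

*Proof of Theorem 3.* Adding independent $N(0,\epsilon I)$ noise replaces $\Lambda_0$ by $\Lambda_0+\epsilon$ [26]. It preserves the condition on the marginals, because mixtures of log-convex functions are log-convex. Inequality (16) passes to weak limits for bounded continuous $f_k$, and then extends to all square-integrable $f_k$. We may therefore assume that $V$ is smooth and finite. Write $V_k=-\log m_k$, so that $V_k''\le A_0$.

We first bound the distance between sections by the curvature of the marginal, an idea related to the variational formula of Ball et al. [27]. Let $\mu_x$ be the law of $X$ given $X_k=x$, and let $\bar x=(x+x')/2$. Let $\nu$ be the law of the midpoint of an optimal coupling of $\mu_x$ and $\mu_{x'}$. Lemma A.1 with $\gamma=1/\Lambda_0$ gives

$$0\le\mathrm{KL}(\nu\,\|\,\mu_{\bar x})\le\frac{V_k(x)+V_k(x')}2-V_k(\bar x)-\frac{W_2(\mu_x,\mu_{x'})^2}{8\Lambda_0}.$$

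Thus $W_2(\mu_x,\mu_{x'})^2\le A_0\Lambda_0(x-x')^2$. For $v\in C_c^\infty(\mathbb R^p)$, put $\bar v(x)=E(v\mid X_k=x)$. Expanding $v$ along the optimal coupling and letting $x'\to x$ yields

$$\bar v'(x)^2\le A_0\Lambda_0\,E(|\nabla v|^2\mid X_k=x). \tag{A.20}$$

Now take $u\in C_c^\infty(\mathbb R^p)$. Put $h=\nabla V\cdot\nabla u-\Delta u$, $v_k=\partial_ku$ and $\bar v_k(x)=E(v_k\mid X_k=x)$. Integration by parts gives $E(h\mid X_k)=V_k'\bar v_k-\bar v_k'$. A second integration by parts and (A.20) give

$$E\{E(h\mid X_k)^2\}=E\{(\bar v_k')^2+V_k''\bar v_k^2\}\le A_0\Lambda_0\,E\left(|\nabla v_k|^2+v_k^2/\Lambda_0\right).$$

Bochner's formula states that $Eh^2=\sum_kE|\nabla v_k|^2+E(\nabla u^T\nabla^2V\,\nabla u)$. Summing over $k$, we obtain

$$\sum_{k=1}^pE\{E(h\mid X_k)^2\}\le A_0\Lambda_0\,Eh^2. \tag{A.21}$$

Functions $h$ of this form are dense among the centered square-integrable functions [28, Lemma 3]. Hence (A.21) holds for all of them.

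By Hilbert space duality, (A.21) is equivalent to (16). Both therefore hold for the original law. Finally, apply (A.21) to $h=g(\cdot,y)-1$, average over $y$, and use $\psi(t)\le(t-1)^2$. This gives $\sum_kw_k\le A_0\Lambda_0\{Eg(X,Y)-1\}$. □

## References

[1] J. Fan and J. Lv, "Sure independence screening for ultrahigh dimensional feature space," *Journal of the Royal Statistical Society: Series B*, vol. 70, pp. 849–911, 2008.

[2] J. Fan and R. Song, "Sure independence screening in generalized linear models with NP-dimensionality," *Annals of Statistics*, vol. 38, pp. 3567–3604, 2010.

[3] J. Fan, Y. Feng, and R. Song, "Nonparametric independence screening in sparse ultra-high-dimensional additive models," *Journal of the American Statistical Association*, vol. 106, pp. 544–557, 2011.

[4] R. Li, W. Zhong, and L. Zhu, "Feature screening via distance correlation learning," *Journal of the American Statistical Association*, vol. 107, pp. 1129–1139, 2012.

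[5] H. Cui, R. Li, and W. Zhong, "Model-free feature screening for ultrahigh dimensional discriminant analysis," *Journal of the American Statistical Association*, vol. 110, pp. 630–641, 2015.

[6] S. Zhou, T. Wang, and Y. Huang, "Feature screening via mutual information learning based on nonparametric density estimation," *Journal of Mathematics*, Article ID 7584374, 2022.

[7] H. O. Lancaster, "Some properties of the bivariate normal distribution considered in the form of a contingency table," *Biometrika*, vol. 44, pp. 289–292, 1957.

[8] Z. Guo and C.-H. Zhang, "Extreme eigenvalues of nonlinear correlation matrices with applications to additive models," *Stochastic Processes and Their Applications*, vol. 150, pp. 1037–1058, 2022.

[9] W.-K. Chen, N. Dafnis, and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Advances in Mathematics*, vol. 280, pp. 643–689, 2015.

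[10] E. A. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," *Geometric and Functional Analysis*, vol. 19, pp. 373–405, 2009.

[11] P. Bizeul, B. Klartag, and J. Lehec, "Presenting a proof of the Kannan–Lovász–Simonovits conjecture," arXiv:2610.05474, 2026.

[12] K. Balasubramanian and S. Kasiviswanathan, "A dimension-free bound on the Poincaré constant of isotropic log-concave measures," arXiv:2610.07728, 2026.

[13] M. Arnese and D. Lacker, "Approximate independence of typical marginals of high-dimensional probability measures," arXiv:2611.07460, 2026.

[14] W. Bednorz, R. Martynek, and R. Meller, "Sudakov minoration for unconditional log-concave vectors," arXiv:2609.31782, 2026.

[15] B. Klartag, "A Berry–Esseen type inequality for convex bodies with an unconditional basis," *Probability Theory and Related Fields*, vol. 145, pp. 1–33, 2009.

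[16] F. Barthe and B. Klartag, "Spectral gaps, symmetries and log-concave perturbations," *Bulletin of the Hellenic Mathematical Society*, vol. 64, pp. 1–31, 2020; arXiv:1907.01823.

[17] L. A. Caff, and R. J. McCann, "Free boundaries in optimal transport and Monge–Ampère obstacle problems," *Annals of Mathematics*, vol. 171, pp. 673–730, 2010.

[18] R. J. McCann, "A convexity principle for interacting gases," *Advances in Mathematics*, vol. 128, pp. 153–179, 1997.

[19] B. Klartag, "Needle decompositions in Riemannian geometry," *Memoirs of the American Mathematical Society*, vol. 249, no. 1180, 2017.

[20] C. Villani, *Topics in Optimal Transportation*, American Mathematical Society, 2003 (for Brenier's theorem and Kantorovich duality).

[21] B. Klartag, "Logarithmic bounds for isoperimetry and slices of convex sets," *Ars Inveniendi Analytica*, Paper no. 4, 2023.

[22] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

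[23] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, vol. 30, pp. 307–358, 2007.

[24] A. Antos and I. Kontoyiannis, "Convergence properties of functional estimates for discrete distributions," *Random Structures & Algorithms*, vol. 19, pp. 163–193, 2001.

[25] L. Paninski, "Estimation of entropy and mutual information," *Neural Computation*, vol. 15, pp. 1191–1253, 2003.

[26] A. Saumard and J. A. Wellner, "Log-concavity and strong log-concavity: a review," *Statistics Surveys*, vol. 8, pp. 45–114, 2014.

[27] K. Ball, F. Barthe, and A. Naor, "Entropy jumps in the presence of a spectral gap," *Duke Mathematical Journal*, vol. 119, pp. 41–63, 2003.

[28] D. Cordero-Erausquin, M. Fradelizi, and B. Maurey, "The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems," *Journal of Functional Analysis*, vol. 214, pp. 410–427, 2004.
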